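# EXACT HESSIAN GROWTH CONDITIONS FOR THE MODIFIED FILTER RETROSPECTIVE TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified filter retrospective trust region method of Chen, Sun, de Sampaio and Yuan is known to give $\liminf\|\nabla f(x_k)\|=0$ when $f\in C^2$ and both the iterates and the model Hessians $B_k$ are bounded. We prove this conclusion, for the unchanged method, when $f$ is bounded below, $\nabla f$ is uniformly continuous and $\sum M_k^{-2}=\infty$, where $M_k=1+\max_{j\le k}\|B_j\|$. If the radius may expand, every nondecreasing bound on $\|B_k\|$ that violates this condition admits a failing run on a convex quadratic in one variable. Thus the method tolerates growth $k^{1/2}$, and Powell's linear growth condition does not suffice. If $\nabla f$ is Lipschitz and the nonconvex models have bounded Hessians, the tolerated growth is $k^{2/3}$, $k^{4/7}$ or $k^{1/2}$, according as the retrospective weight is below, at or above an explicit threshold. These exponents are sharp for an expanding radius in dimension $n\ge3$. For Lipschitz gradients we also bound the number of iterations, again sharply if the radius may expand.

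**Key words:** *unconstrained optimization, filter method, retrospective trust region method, unbounded Hessian approximations, global convergence.*

**Mathematics Subject Classification:** *65K05, 90C30, 90C60.*

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$.

A trust-region method for (1.1) computes its steps from quadratic models with Hessians $B_k$. Quasi-Newton matrices are seldom known to be bounded, so it matters how fast
$$M_k=1+\max_{0\le j\le k}\|B_j\|$$
may grow. For the classical method, Powell [13] proved $\liminf\|g(x_k)\|=0$ under linear growth, and Toint [14] did so under the condition
$$\sum_k 1/M_k=\infty.\tag{1.2}$$
Sharp iteration bounds for growing Hessians are due to Leconte and Orban [10] and to Diouane, Habiboullah and Orban [5].

The retrospective method of Bastin et al. [1] updates the radius by testing the new model on the previous step. Rieussec and Bastin [15] recently extended its convergence theory to (1.2). All of these methods are monotone.

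Filters were introduced by Fletcher and Leyffer [8]. Gould, Sainvitu and Toint [9] used a filter of gradients to accept steps that may increase $f$, and emptied it after each successful step on a nonconvex model. Fatemi and Mahdavi-Amiri [7] gave a variant whose limit points are all critical, and Lu and Chen [11] combined the filter with the retrospective update. The method MFRTR of Chen, Sun, de Sampaio and Yuan [3] relaxes the filter margin and averages the retrospective and classical ratios with a weight $\lambda$. Their main result [3, Theorems 3.4–3.6] gives finite termination or $\liminf\|g(x_k)\|=0$, provided that $f\in C^2$ and that $\{x_k\}$ and $\{B_k\}$ are bounded. We know of no published analysis of this filter mechanism with unbounded $B_k$.

In this paper we determine how much growth MFRTR tolerates. The answer is a condition
$$\sum_k\frac{\psi(M_k)}{M_k}=\infty,\tag{1.3}$$
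with $\psi$ given in Table 1. There $\eta_2$ is the ratio above which the radius is not reduced, and (N) stands for the following property.

**(N)** There is $N>0$ such that $\|B_k\|\le N$ whenever $B_k$ is not positive semidefinite.

Table 1: The five growth conditions.

| Case | Models and weight | $\psi(t)$ | Largest $\alpha$ allowed in $M_k=O(k^\alpha)$ |
|---|---|---|---|
| I | arbitrary | $1/t$ | $1/2$ |
| II | (N), $\lambda>1-\eta_2$ | $(1+\log t)/t$ | $1/2$ |
| III | (N), $\lambda=1-\eta_2$ | $t^{-3/4}$ | $4/7$ |
| IV | (N), $\lambda<1-\eta_2$ | $t^{-1/2}$ | $2/3$ |
| V | all $B_k\succeq0$ | $1$ | $1$ |

Theorem 3.7 shows that (1.3) is sufficient when $f$ is bounded below and $g$ is uniformly continuous (Lipschitz in Cases II–IV). Case I alone contains the result of [3] and weakens all three of its assumptions. Theorem 4.2 shows that no weaker condition on a nondecreasing bound for $\|B_k\|$ suffices, provided that the radius may expand and, in Cases II–IV, that $n\ge3$. In particular, the guarantee (1.2) of the monotone methods is false for MFRTR. Theorems 3.8 and 4.3 give matching iteration bounds for Lipschitz gradients and an expanding radius.

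Section 2 recalls the algorithm, Section 3 proves convergence, and Section 4 constructs the examples. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $g_k=g(x_k)$, $[v]_j$ is the $j$th component of $v$, and $e_1$ is the first coordinate vector.

## 2 The Algorithm

This section restates Algorithm 2.3 of [3] with zero stopping tolerance.

### 2.1 The weighted retrospective update

The model is $m_k(x_k+s)=f(x_k)+g_k^Ts+\frac12s^TB_ks$, with $B_k$ symmetric. The actual and predicted reductions of a step $s_k$ are
$$a_k=f(x_k)-f(x_k+s_k),\qquad p_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k.$$
For a fixed $\kappa\in(0,\frac12]$, the step must satisfy
$$\|s_k\|\le\Delta_k,\qquad p_k\ge\kappa\|g_k\|\min\Big\{\frac{\|g_k\|}{1+\|B_k\|},\Delta_k\Big\}.\tag{2.1}$$
Put $\rho_k=a_k/p_k$. If the step is accepted, the new model assigns to it the reduction
$$\tilde p_k=m_{k+1}(x_k)-m_{k+1}(x_{k+1})=-g_{k+1}^Ts_k+\tfrac12s_k^TB_{k+1}s_k,$$
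and we put
$$\tilde\rho_{k+1}=a_k/\tilde p_k,\qquad \hat\rho_{k+1}=\lambda\tilde\rho_{k+1}+(1-\lambda)\rho_k.$$
If $\tilde p_k=0$, any value may be given to $\tilde\rho_{k+1}$. The radius obeys
$$\frac{\Delta_{k+1}}{\Delta_k}\in\begin{cases}[\gamma_1,\gamma_2]&\text{if $s_k$ is rejected or }\hat\rho_{k+1}<\eta_1,\\ [\gamma_2,1]&\text{if }\eta_1\le\hat\rho_{k+1}<\eta_2,\\ [1,\gamma_3]&\text{if }\hat\rho_{k+1}\ge\eta_2.\end{cases}\tag{2.2}$$

### 2.2 The multidimensional filter

The filter $\mathcal F$ is a finite set of gradients, and $\Phi(\mathcal F)=\min_{w\in\mathcal F}\|w\|$.

**Definition 2.1** ([3]). A vector $v$ is *acceptable* if for each $w\in\mathcal F$ there is an index $j$ with
$$|[v]_j|\le|[w]_j|-\gamma_g\Phi(\mathcal F).\tag{2.3}$$

Every vector is acceptable to the empty filter. When $v$ is added, the entries $w$ with $|[w]_j|>|[v]_j|$ for all $j$ are deleted.

### 2.3 Statement of the method

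We write $u_k$ for the quantity $f_{sup}$ of [3] and call it the *ceiling*. It changes only where stated.

**Algorithm 2.2 (MFRTR).**

**Step 0.** Choose $x_0$, $\Delta_0>0$, $\lambda\in[0,1]$, $\eta\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$ and $\gamma_g\in(0,1/\sqrt n)$. Set $\mathcal F=\emptyset$, $u_0=f(x_0)$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise choose $B_k$.

**Step 2.** If $k\ge1$, choose $\Delta_k$ by (2.2).

**Step 3.** Compute $s_k$ satisfying (2.1). Call the iteration *nonconvex* if $B_k\not\succeq0$.

**Step 4.** If $f(x_k+s_k)>u_k$, reject $s_k$ and go to Step 6.

**Step 5.**
- If $\rho_k\ge\eta$, accept $s_k$. If the iteration is also nonconvex, *reset*: put $u_{k+1}=f(x_k+s_k)$ and $\mathcal F=\emptyset$.
- If $\rho_k<\eta$, the iteration is not nonconvex and $g(x_k+s_k)$ is acceptable, accept $s_k$ and add this gradient to $\mathcal F$.
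- Otherwise reject $s_k$.

**Step 6.** Put $x_{k+1}=x_k+s_k$ if $s_k$ was accepted, and $x_{k+1}=x_k$ otherwise. Increase $k$ and return to Step 1.

**Remark 2.3.** Section 3 uses only that an iteration labelled nonconvex has $B_k\not\succeq0$. It therefore also covers the implementation in [3], where the label is set when a Lanczos solver meets negative curvature.

## 3 Convergence Analysis

Let $\Omega$ be the set of points within distance $1$ of some iterate. We assume H1 throughout this section, and H2 only where stated.

**H1** $f\in C^1(\mathbb R^n)$, $f\ge f_{\rm low}$ on $\Omega$, and $g$ is uniformly continuous on $\Omega$, with modulus $\omega$.

**H2** $g$ is Lipschitz continuous on $\Omega$, with constant $L$.

Both hold if $f\in C^2$ and the iterates are bounded.

Let $\mathcal S$ be the set of *successful* iterations, whose steps are accepted. A successful iteration is a *descent iteration* if $\rho_k\ge\eta$, and a *filter iteration* otherwise. A *purge* is a reset at which the filter was nonempty.

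By induction, $u_k$ is nonincreasing and $f_{\rm low}\le f(x_k)\le u_k\le f(x_0)$. In particular, a step with $\rho_k\ge\eta$ passes Step 4 and is accepted. Put $D=f(x_0)-f_{\rm low}$ and fix $t\in(0,1]$ with $\omega(t)<\infty$. From
$$f_{\rm low}\le f(x_k-tg_k/\|g_k\|)\le f(x_0)-t\|g_k\|+t\omega(t)$$
we get $\|g_k\|\le G:=1+D/t+\omega(t)$. Under H2 we take $G=1+D+L$.

In Lemmas 3.1–3.6 we fix $\varepsilon\in(0,1]$ and $K$ such that
$$\|g_k\|\ge\varepsilon\qquad(0\le k\le K).\tag{3.1}$$
Constants may depend on $\varepsilon$, but never on $K$.

We shall use one observation several times. Let $\delta,\zeta>0$, and suppose that $\Delta_k\le\delta M_{k+1}^{-\zeta}$ implies $\Delta_{k+1}\ge\Delta_k$ for each $k<K$. Since $\Delta_{k+1}\ge\gamma_1\Delta_k$ always holds and $M_k$ is nondecreasing, induction gives
$$\Delta_k\ge\min\{\Delta_0,\gamma_1\delta\}\,M_k^{-\zeta}\qquad(k\le K).\tag{3.2}$$

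The first lemma adapts the usual radius estimate; compare [1, 3, 15].

**Lemma 3.1.** *Let $\theta=\min\{1-\eta,1-\eta_2\}$, and choose $\delta>0$ with $\omega(\delta)+\delta\le\theta\kappa\varepsilon/3$. Put $d=\min\{\Delta_0,\gamma_1\delta\}$ and $\sigma=\eta\kappa\varepsilon d$. For $k\le K$ we have $\Delta_k\ge d/M_k$ and $p_k\ge\sigma/M_k$. At descent iterations we also have $a_k\ge\sigma/M_k$.*

*Proof.* Let $k<K$ and $\Delta_k\le\delta/M_{k+1}$. Since $\delta\le\varepsilon$, (2.1) gives $p_k\ge\kappa\varepsilon\Delta_k$. Hence
$$|a_k-p_k|\le\omega(\delta)\Delta_k+\tfrac12M_{k+1}\Delta_k^2\le\theta p_k/3,$$
so $\rho_k\ge1-\theta$ and the step is accepted. Expanding $f$ about $x_{k+1}$ gives in the same way $|a_k-\tilde p_k|\le\theta p_k/3$. Thus $\tilde p_k\ge p_k/3$ and $\tilde\rho_{k+1}\ge1-\theta$. It follows that $\hat\rho_{k+1}\ge\eta_2$ and $\Delta_{k+1}\ge\Delta_k$.

Now (3.2) gives $\Delta_k\ge d/M_k$. Then (2.1) gives $p_k\ge\kappa\varepsilon d/M_k$, which implies the other two claims. □

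Cut $\{0,\dots,K-1\}$ after each purge, and call the resulting intervals *epochs*. Put
$$\nu_n(\varepsilon)=\varepsilon^{1-n}\quad(n\ge2),\qquad \nu_1(\varepsilon)=1+\log(1/\varepsilon).$$

**Lemma 3.2.** *Each epoch contains at most $Q=C_0\nu_n(\varepsilon)$ filter iterations, where $C_0$ depends only on $n$, $\gamma_g$ and $G$.*

*Proof.* Let $v^1,v^2,\dots$ be the componentwise absolute values of the gradients added during the epoch. For $j\ge2$ put $\phi_j=\min_{i<j}\|v^i\|\in[\varepsilon,G]$.

When $v^j$ is tested, $\Phi(\mathcal F)\ge\phi_j$. Also, each $v^i$ with $i<j$ is componentwise at least the absolute value of some current entry, because entries are deleted only in favour of smaller ones. So (2.3) provides, for each $i<j$, an index $l$ with
$$[v^j]_l\le[v^i]_l-\gamma_g\phi_j.\tag{3.3}$$

Fix $t=2^m\varepsilon\le G$ with $m\ge0$ an integer, and consider the indices $j$ with $t\le\phi_j<2t$. By (3.3), their vectors lie in distinct half-open cubes of the grid of mesh $\gamma_gt$. Taking in (3.3) an index $i$ that attains $\phi_j$, we see that each of these vectors has a component below $2t$. Their number is therefore at most
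$$n\,\frac3{\gamma_g}\Big(\frac{2G}{\gamma_gt}\Big)^{n-1}.$$
Sum over $m$, and add one for $v^1$. □

The next lemma is Powell's counting argument [13], with general weights.

**Lemma 3.3.** *Choose an integer $q\ge1$ with $\xi:=(\gamma_3\gamma_2^{q-1})^{1/q}<1$. If $w_k$ is nonincreasing and $0\le w_k\le1/M_k$, then*
$$\sum_{k\le K}w_k\le q\sum_{k\in\mathcal S,\ k<K}w_k+\frac{\Delta_0}{d(1-\xi)}.$$

*Proof.* If at most $k/q$ of the iterations before $k$ are successful, then $w_k\le\Delta_k/d\le\Delta_0\xi^k/d$. Otherwise the $(\lfloor k/q\rfloor+1)$th successful iteration has an index $j<k$, and $w_k\le w_j$. Each $j$ is used for at most $q$ values of $k$. □

We can now prove the central estimate. The decrease in $f$ limits the length of an epoch, and the decrease in the ceiling limits the purges.

**Lemma 3.4.** *Let $\psi:[1,\infty)\to(0,1]$ be nonincreasing and let $\tau>0$. Suppose that every purge $r<K$ satisfies*
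$$u_r-u_{r+1}\ge\tau\psi(M_r).\tag{3.4}$$
*Then*
$$\sum_{k\le K}\frac{\psi(M_k)}{M_k}\le q(Q+1)\Big(1+\frac D\sigma\Big)\Big(1+\frac D\tau\Big)+\frac{\Delta_0}{d(1-\xi)}.\tag{3.5}$$

*Proof.* Removing the filter iterations from an epoch $E$ leaves at most $Q+1$ blocks of consecutive iterations. On each block $f$ is nonincreasing and falls by at most $D$. By Lemma 3.1,
$$\sum_{k\in\mathcal S\cap E}\frac1{M_k}\le Q+(Q+1)\frac D\sigma\le W:=(Q+1)\Big(1+\frac D\sigma\Big).$$
In the first epoch $\psi(M_k)\le1$. In the epoch following a purge $r$ we have $\psi(M_k)\le\psi(M_r)$. By (3.4), the sum of $\psi(M_r)$ over the purges is at most $D/\tau$. Hence
$$\sum_{k\in\mathcal S,\ k<K}\frac{\psi(M_k)}{M_k}\le W\Big(1+\frac D\tau\Big),$$
and Lemma 3.3 completes the proof. □

Under (N) the radius estimate can be improved, by an amount that depends on $\lambda$.

**Lemma 3.5.** *Assume H2 and (N). There are $\delta_1,d_1>0$ such that the following hold for $k<K$.*

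*(a) If $\Delta_k\le\delta_1M_k^{-1/2}$, then $k$ is a descent iteration.*

*(b) If $\lambda<1-\eta_2$, then $\Delta_k\ge d_1M_k^{-1/2}$.*

*(c) If $\lambda=1-\eta_2$, then $\Delta_k\ge d_1M_k^{-3/4}$.*

*Proof.* All model Hessians satisfy $B_k\succeq-NI$. Put $E_k=\frac12(L+N)\Delta_k^2$. If $\Delta_k\le1$, then $a_k\ge p_k-E_k$. If the step is also accepted, then
$$a_k-E_k\le\tilde p_k\le a_k+\tfrac12(L+M_{k+1})\Delta_k^2.\tag{3.6}$$
Choose $0<\theta_1\le\min\{\frac13,1-\eta\}$, with $(1-\lambda)(1-\theta_1)\ge\eta_2$ if $\lambda<1-\eta_2$. Put $\delta_1=\min\{\varepsilon,2\theta_1\kappa\varepsilon/(L+N)\}$.

Let $\Delta_k\le\delta_1M_k^{-1/2}$. Both $\Delta_k$ and $\varepsilon/M_k$ are at least $\Delta_k^2/\delta_1$, so
$$p_k\ge\kappa\varepsilon\Delta_k^2/\delta_1\ge E_k/\theta_1.$$
Thus $\rho_k\ge1-\theta_1\ge\eta$, which proves (a). Moreover, $\tilde p_k\ge(1-2\theta_1)p_k>0$, so $\tilde\rho_{k+1}>0$. If $\lambda<1-\eta_2$, it follows that $\hat\rho_{k+1}\ge(1-\lambda)(1-\theta_1)\ge\eta_2$, and (3.2) gives (b).

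For (c), write $M=M_{k+1}$ and let $\Delta_k\le\delta_2M^{-3/4}$, where $0<\delta_2\le\delta_1$. By (a) and Lemma 3.1, both $a_k$ and $p_k$ are at least $\sigma/M$. Using (3.6), we obtain
$$1-\rho_k\le\frac{(L+N)\delta_2^2}{2\sigma}M^{-1/2},\qquad 0<\frac1{\tilde\rho_{k+1}}\le1+\frac{(L+1)\delta_2^2}{2\sigma}M^{1/2}.$$
Fix $\delta_2$ so small that $(L+1)\delta_2^2\le2\sigma$ and $(L+N)\delta_2^2\le\lambda\sigma$. Then $\tilde\rho_{k+1}\ge\frac12M^{-1/2}$ and $1-\rho_k\le\frac\lambda2M^{-1/2}$. Since $1-\lambda=\eta_2$,
$$\hat\rho_{k+1}-\eta_2=\lambda\tilde\rho_{k+1}-\eta_2(1-\rho_k)\ge0.$$
Now (3.2) gives (c). □

**Lemma 3.6.** *In each case of Table 1, with H2 assumed in Cases II–IV, (3.4) holds with some $\tau>0$ independent of $K$. In Case I one may take $\tau=\sigma$.*

*Proof.* A purge $r$ is a descent iteration, and $u_r-u_{r+1}\ge a_r$. Case I thus follows from Lemma 3.1. In Case V there are no purges. In the remaining cases $\|B_r\|\le N$, so
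$$u_r-u_{r+1}\ge\eta\kappa\varepsilon\min\{\varepsilon/(1+N),\Delta_r\}.\tag{3.7}$$
Together with Lemma 3.5, this settles Cases III and IV.

In Case II write $M=M_r$. If $\Delta_r\ge\delta_1M^{-3/4}$, then (3.7) suffices, because $\psi(M)\le4M^{-3/4}$. Suppose instead that $\Delta_r<\delta_1M^{-3/4}$.

The filter is nonempty at iteration $r$. Hence there is a last filter iteration $j<r$, and no reset lies between $j$ and $r$. By Lemma 3.5(a), $\Delta_j>\delta_1M^{-1/2}$. Let $l$ be the last index in $[j,r)$ with $\Delta_l>\delta_1M^{-1/2}$. By Lemma 3.5(a) again, $l+1,\dots,r$ are descent iterations. As $f(x_{l+1})\le u_{l+1}=u_r$, we get
$$u_r-u_{r+1}\ge(r-l)\sigma/M.$$
Finally, $\gamma_1^{r-l}\le\Delta_r/\Delta_l<M^{-1/4}$. Therefore $r-l\ge\max\{1,\log M/(4\log(1/\gamma_1))\}$, and (3.4) follows. □

We are ready for the main result.

**Theorem 3.7.** *Consider a run of Algorithm 2.2 in one of the cases of Table 1. Assume H1, and in Cases II–IV also H2. If $\sum_k\psi(M_k)/M_k=\infty$, then either the algorithm stops at a critical point or*
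$$\liminf_{k\to\infty}\|g_k\|=0.$$
*In particular, H1 and $\sum_kM_k^{-2}=\infty$ suffice for arbitrary symmetric $B_k$ and every $\lambda\in[0,1]$.*

*Proof.* Otherwise there is $\varepsilon\in(0,1]$ for which (3.1) holds for every $K$. Each $\psi$ in Table 1 is nonincreasing with values in $(0,1]$. Lemmas 3.4 and 3.6 then bound the partial sums of the series independently of $K$, a contradiction. □

The same estimate bounds the number of iterations.

**Theorem 3.8.** *Assume H1 and H2, and let $0<\varepsilon\le1$. If $\|g_k\|\ge\varepsilon$ for all $k\le K$, then*
$$\sum_{k\le K}M_k^{-2}\le C\varepsilon^{-4}\nu_n(\varepsilon),$$
*where $C$ depends only on $n$, $L$, $D$, $\Delta_0$ and the parameters of the algorithm.*

*Proof.* Take $\delta=\theta\kappa\varepsilon/(3(L+1))$ in Lemma 3.1. Then $1/d=O(\varepsilon^{-1})$ and $1/\sigma=O(\varepsilon^{-2})$. Apply (3.5) with $\psi(t)=1/t$ and $\tau=\sigma$. □

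For $n\ge2$ and $M_k=O(k^\alpha)$, this gives $K=O(\varepsilon^{-(n+3)/(1-2\alpha)})$ if $0\le\alpha<\frac12$, and $K\le\exp(O(\varepsilon^{-(n+3)}))$ if $\alpha=\frac12$. The assumptions of [3] correspond to $\alpha=0$.

The endpoint exponents in Cases I and V cover two standard updates; see [4] for their properties. Put $y_k=g(x_k+s_k)-g_k$.

**Corollary 3.9.** *Let $f$ be bounded below and let $g$ be $L$-Lipschitz on $\mathbb R^n$. The conclusion of Theorem 3.7 holds if $B_k$ is generated*

*(a) by the Powell symmetric Broyden update, applied at any set of iterations; or*

*(b) by the BFGS update from $B_0\succ0$, applied only when $0<\|y_k\|^2\le\Lambda y_k^Ts_k$ for a fixed $\Lambda>0$.*

*Proof.* (a) Take an orthonormal basis whose first vector is $s_k/\|s_k\|$. The update replaces the first row and column of $B_k$ by the coordinates of $y_k/\|s_k\|$ and changes nothing else. Hence $\|B_{k+1}\|_F^2\le\|B_k\|_F^2+2L^2$. So $M_k^2=O(k)$, and Case I applies.

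(b) The matrices stay positive definite, and each update raises the trace by at most $\Lambda$. So $M_k=O(k)$, and Case V applies. □

**Remark 3.10.** If resets lowered the ceiling but kept the filter, there would be no purges. Lemma 3.4 with $\psi=1$ would then give convergence under H1 and (1.2) for arbitrary models. The stronger conditions in Table 1 are therefore caused by emptying the filter.

## 4 Worst-Case Examples

In this section $\gamma_3>1$, while $\Delta_0$ and the other parameters are arbitrary. We use the following instance of (2.2):
$$\Delta_{k+1}=\begin{cases}\gamma_3\Delta_k&\text{if }k\in\mathcal S\text{ and }\hat\rho_{k+1}\ge\eta_2,\\ \gamma_2\Delta_k&\text{otherwise.}\end{cases}\tag{4.1}$$

A *growth bound* is a nondecreasing sequence $\mu_k\ge1$. If $\|B_k\|\le\mu_k$ for all $k$, then $M_k\le2\mu_k$, and so $\psi(M_k)/M_k\ge\psi(\mu_k)/(4\mu_k)$ in every case of Table 1. Thus (1.3) holds whenever $\sum\psi(\mu_k)/\mu_k=\infty$. We show that the method can fail under every other growth bound.

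**Lemma 4.1.** *Let $\psi$ be as in Cases I–IV and let $T>0$. Suppose that $k_0<\dots<k_m$ and $b_i=\mu_{k_i}$ satisfy $k_{i+1}-k_i\ge Tb_i$. Then*
$$\sum_{i=0}^m\psi(b_i)\le\sum_{j=0}^\infty\psi(2^j)+\frac2T\sum_{k\le k_m}\frac{\psi(\mu_k)}{\mu_k},$$
*and the first series on the right converges.*

*Proof.* If $b_{i+1}\le2b_i$, the terms $\psi(\mu_k)/\mu_k$ with $k_i<k\le k_{i+1}$ sum to at least $Tb_i\psi(b_{i+1})/b_{i+1}\ge T\psi(b_{i+1})/2$. The $j$th index $i$ with $b_{i+1}>2b_i$ satisfies $b_{i+1}\ge2^j$, and so $\psi(b_{i+1})\le\psi(2^j)$. Also $\psi(b_0)\le\psi(1)$. Adding these estimates gives the inequality. Convergence is clear from Table 1. □

**Theorem 4.2.** *Let $\gamma_3>1$ and fix a case of Table 1, with $n\ge1$ in Cases I and V and $n\ge3$ otherwise. Let $\mu_k$ be a growth bound with $\sum\psi(\mu_k)/\mu_k<\infty$. Then, for some $h>0$, Algorithm 2.2 with rule (4.1) has an infinite run on $f(x)=\frac h2\|x\|^2$ that belongs to this case, has bounded iterates, and satisfies*
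$$\|B_k\|\le\mu_k\quad\text{for all }k,\qquad\inf_k\|g_k\|>0.$$
*In Cases I, IV and V every step is a global minimizer of its trust-region subproblem.*

*Proof.* Every step below satisfies
$$p_k\ge\tfrac12\|g_k\|\min\{\|g_k\|/\|B_k\|,\Delta_k\},\tag{4.2}$$
which implies (2.1). For global minimizers, (4.2) follows from [12, Lemma 4.3].

Multiplying $f$ and all $B_k$ by $h$ preserves (4.2), the ratios and the acceptance tests. It therefore suffices to treat $f(x)=\frac12\|x\|^2$ with the bound $\mu_k/h$, where $h\le1$ is small. The series still converges for this bound. After renaming it $\mu_k$, we may assume that $\mu_0$ exceeds any given constant depending on the parameters and $\Delta_0$. Take $\|x_0\|=1$. The ceiling keeps all iterates in the unit ball.

For $B_k=cI$ the minimizer is $s_k=-tx_k$, where $t=\min\{1/c,\Delta_k/\|x_k\|\}$ if $c>0$, and $t=\Delta_k/\|x_k\|$ if $c\le0$. Direct computation gives
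$$\rho_k=\frac{2-t}{2-ct},\qquad\tilde\rho_{k+1}=\frac{2-t}{2-t+(c-1)t},\tag{4.3}$$
where the second formula assumes that the step is accepted and $B_{k+1}=B_k$. In particular, $\rho_k\ge1$ when $c\ge1$.

In Case V take $B_k=\mu_kI$. Then $\|x_{k+1}\|\ge(1-1/\mu_k)\|x_k\|$, and the product of these factors is positive. This is the classical obstruction; compare [14].

In Cases I–IV the run consists of cycles. Cycle $i$ starts at iteration $k_i$, where $k_0=0$, with
$$f(x_{k_i})=u_{k_i},\qquad\Delta_{k_i}\ge\min\{\Delta_0,2\gamma_1\}.\tag{4.4}$$
Write $X=X_i=\|x_{k_i}\|$ and $b=b_i=\mu_{k_i}$. All matrices used in the cycle have norm at most $b$.

*Phase 1: a cheap reset.* We produce a reset whose new iterate has norm $X'$, where
$$(1-C\psi(b))X\le X'\le X\tag{4.5}$$
and $C$ depends only on the parameters.

In Case I, use $B_k=-bI$ until a step is accepted. This must happen, since rejections drive $t$ to zero and hence $\rho_k$ to one. By (4.3), the accepted step has $t\le2/(\eta b)$. It causes a reset, and (4.5) holds.

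In Cases II–IV the nonconvex models must be bounded, so we first reduce the radius by means of convex models.

(1a) Choose a unit vector $w\perp x_k$. While $\Delta_k^2>2X^2/b$, take
$$B_k=b(I-ww^T),\qquad s_k=-x_k/b+\beta w,$$
with $\beta$ chosen so that $\|s_k\|=\Delta_k$. This step minimizes the model globally. It is rejected in Step 4, because
$$\|x_k+s_k\|^2=X^2-2X^2/b+\Delta_k^2>X^2.$$
By (4.4), at least one such iteration occurs when $\mu_0$ is large. We arrive at a radius $\bar\Delta\le X\sqrt{2/b}$, which does not depend on the next model.

(1b) This part is omitted in Case IV. Put $A=2/(1-\eta)$ and $P=AX^2/b$. Let $z_*=C_1/b$ in Case II and $z_*=C_1b^{-3/4}$ in Case III, where $C_1\ge4A$ is fixed below. Let $m$ be the number of integers $j\ge0$ with $\gamma_2^j\bar\Delta\ge z_*X$. Then $m\le1+\log b/\log(1/\gamma_2)$.

We perform $m$ iterations with the radii $\Delta=\gamma_2^j\bar\Delta$, $0\le j<m$, and verify below that (4.1) produces them. At each iteration choose a unit vector $w$ orthogonal to $x_k$ and $s_{k-1}$, and take
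$$s_k=-\frac{Px_k}{\|x_k\|^2}+\beta w,\qquad\|s_k\|=\Delta,\qquad B_k=b\Big(I-\frac{s_ks_k^T}{\Delta^2}\Big).$$
Then $p_k=P\ge\|g_k\|^2/\|B_k\|$, so (4.2) holds. Also $a_k=P-\Delta^2/2$, and $\Delta^2\le2X^2/b=(1-\eta)P$. Hence these are descent iterations.

Each of them lowers $\|x_k\|^2$ by at most $2P$. For large $\mu_0$ we therefore have, throughout this part,
$$\|x_k\|^2\ge(1-2mA/b)X^2\ge X^2/4.\tag{4.6}$$
Since $\Delta\ge4AX/b$, it follows that $P/\|x_k\|\le\Delta/2$, so $\beta$ exists.

Suppose that iterations $k$ and $k+1$ both belong to this part. The choice of $w$ gives $|s_k^Ts_{k+1}|\le\frac12\|s_k\|\|s_{k+1}\|$. With $\Delta=\|s_k\|$, we obtain
$$\tilde p_k=P-\Delta^2+\tfrac12s_k^TB_{k+1}s_k\ge\tfrac38b\Delta^2.$$
Writing $z=\Delta/X\ge z_*$, we conclude that
$$\hat\rho_{k+1}\le\frac{3A}{b^2z^2}+(1-\lambda)\Big(1-\frac{bz^2}{2A}\Big).$$
In Case II the right side is at most $3A/C_1^2+1-\lambda$. In Case III it is at most
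$$\eta_2+b^{-1/2}\Big(\frac{3A}{C_1^2}-\frac{\eta_2C_1^2}{2A}\Big).$$
In either case we fix $C_1$ so large that the bound is below $\eta_2$. Then (4.1) gives $\Delta_{k+1}=\gamma_2\Delta_k$, as required. The radius following this part is at most $\gamma_3z_*X/\gamma_2$, whatever the next model is.

(1c) Use $B_k=-I$ until a step is accepted, which causes a reset. In Case IV this step has length at most $X\sqrt{2/b}$. In Cases II and III, (4.6) gives
$$X'\ge(1-2mA/b-\gamma_3z_*/\gamma_2)X.$$
So (4.5) holds in all three cases. These are the only nonconvex models of the run, so (N) holds too.

*Phase 2: waiting.* Perform $\lceil b\rceil$ iterations with $B_k=bI$. They are descent iterations, and they end at a point of norm $Y\ge(1-1/b)^{b+1}X'\ge X'/8$.

*Phase 3: restoring the radius.* Put $R=2/\gamma_1$, and use $B_k=\eta_2^{-1}I$ as long as $\Delta_{k-1}<R$. Here $t\le\eta_2$, so (4.3) gives $\rho_k\ge1$. It also gives $\tilde\rho_{k+1}\ge\eta_2$ if the next iteration belongs to this phase. The radii of the phase thus form a geometric progression with ratio $\gamma_3$, and all are below $\gamma_3R$. In particular, the phase is finite.

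The steps with radius at most $y=Y(\gamma_3-1)/(2\gamma_3)$ come first and have total length at most $Y/2$. There are at most $1+\log_{\gamma_3}(\gamma_3R/y)$ further steps, and each multiplies $\|x_k\|$ by at least $1-\eta_2$. Hence throughout the phase
$$\|x_k\|\ge\tfrac12Y(1-\eta_2)^{1+\log_{\gamma_3}(\gamma_3R/y)}.\tag{4.7}$$
The right side is a positive increasing function of $Y$.

*Phase 4: return to the ceiling.* Now $\Delta_k\ge\gamma_1R=2$, whatever model is chosen. Take $B_k=cI$ with $c=\|x_k\|/(\|x_k\|+X')$. The trial point is $-X'x_k/\|x_k\|$. Its value equals the ceiling, so it passes Step 4. We have $\rho_k\le0$, the model is convex, and the filter has been empty since Phase 1. The step is therefore accepted. The next cycle starts with $X_{i+1}=X'$, and (4.4) holds again.

By Phase 2, $k_{i+1}-k_i\ge b_i$. Lemma 4.1 gives $\sum_i\psi(b_i)<\infty$. Taking $\mu_0$ so large that $C\psi(\mu_0)\le\frac12$, we obtain $\inf_iX_i>0$ from (4.5). Together with (4.7) and the bound on $Y$, this shows that $\|g_k\|=\|x_k\|$ stays away from zero. □

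For example, for every $\alpha>\frac12$, MFRTR can fail on a convex quadratic in one variable with $|B_k|\le(k+1)^\alpha$ and exact subproblem solutions.

Finally we show that Theorem 3.8 is sharp. We prescribe the run first and interpolate afterwards, in the manner of Cartis, Gould and Toint [2].

**Theorem 4.3.** *Let $\gamma_3>1$ and $n\ge1$. There are $L,D,c_0,\varepsilon_0>0$, depending only on $n$ and the parameters, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $\mu_k$ be a growth bound with $\sum\mu_k^{-2}=\infty$. Then there are $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f\|\le L$ and $\sup f-\inf f\le D$, a run with rule (4.1), exact subproblem solutions and $\|B_k\|\le\mu_k$, and an index $K$ such that*
$$\|g_k\|\ge\varepsilon\quad(k\le K),\qquad\sum_{k\le K}\mu_k^{-2}\ge c_0\varepsilon^{-4}\nu_n(\varepsilon).$$

*Proof.* Put $D=8/\eta+3n+9$ and $R=\max\{2\sqrt n/\gamma_1^2,\sqrt{2D/\eta}\}$, and let $\varepsilon$ be small.

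*Filter entries.* We list vectors $v^1,\dots,v^J$ and $v^{J+1}=2\varepsilon e_1$ that can be added, in this order, to an empty filter.

For $n=1$, let $v^j=(1-\gamma_g)^{j-1}$ for $j\le J$, where $J$ is the largest integer with $(1-\gamma_g)^J\ge2\varepsilon$. Here (2.3) is immediate.

For $n\ge2$, let $v^1=3\varepsilon(1,\dots,1)^T$. Let $v^2,\dots,v^J$ be the vectors with last component zero and all other components in $\{\frac12,\frac12+3\varepsilon,\dots\}\cap[\frac12,1]$, in decreasing lexicographic order. None of these deletes $v^1$, so the margin in (2.3) stays below $3\varepsilon$. Each later vector improves on $v^1$ by $3\varepsilon$ in the last component. It improves on each earlier grid point by at least $3\varepsilon$ in the first component where they differ. So (2.3) holds.

In both cases $J$ is at least a constant times $\nu_n(\varepsilon)$. Each listed vector $v$ has components in $[0,1]$ and satisfies $\varepsilon\le\|v\|\le2\sqrt n\,[v]_1$.

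*The run.* We use two local formulas for $f$, each based at a point $y$ and having a height $\ell$:
$$\text{a ramp: }\ \ell-2\varepsilon[x-y]_1,\qquad\text{a }v\text{-site: }\ \ell-\sum_l[v]_l\sin[x-y]_l.$$
Their gradients at $y$ are $-2\varepsilon e_1$ and $-v$. Cycle $i$ starts at iteration $k_i$, at the base of a ramp whose height equals the ceiling. Initially $k_0=0$ and the height is $0$. With $b=b_i=\mu_{k_i}$, the cycle consists of step 1, then steps 2–5 for $j=1,\dots,J$, and then steps 2–3 for $j=J+1$.

1. Use $B_k=-bI$ on the ramp until a step is accepted. Here $\rho_k=4\varepsilon/(4\varepsilon+b\Delta_k)$, so the accepted step has $\Delta_k\le4\varepsilon/(\eta b)<R$. The reset lowers the ceiling by at most $8\varepsilon^2/(\eta b)$, to a value $u$.

2. Use $B_k=0$ on the current ramp as long as $\Delta_{k-1}<R$. Between two such iterations both ratios equal one, so the radii grow by the factor $\gamma_3$. The total length is at most $\gamma_3^2R/(\gamma_3-1)$. Thus $f$ falls by at most $1$ for small $\varepsilon$.

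3. Use $B_k=2\varepsilon I$. Since $\Delta_k\ge\gamma_1R\ge1$, the step is $e_1$. Make the new point the base of a $v^j$-site if $j\le J$, and of a ramp if $j=J+1$, in either case of height $u$. The trial point passes Step 4, $\rho_k\le0$, and the gradient $-v^j$ is acceptable. This is a filter iteration.

4. With $v=v^j$, use $B_k=[v]_1I$. Since $\Delta_k\ge\gamma_1^2R\ge2\sqrt n$, the step is $v/[v]_1$, and $p_k=\|v\|^2/(2[v]_1)\le n$. Make the new point the base of a ramp of height $u-n$. Then $\rho_k\ge1$.

5. Perform $\lceil b\varepsilon^{-2}\rceil$ iterations on this ramp with $B_k=bI$. Each has $\rho_k\ge1$ and lowers $f$ by at most $4\varepsilon^2/b$. The total decrease is at most $8$.

Let $m$ be the first index with $\sum_{i\le m}1/b_i\ge\varepsilon^{-2}$, and stop the construction at $K=k_m$. If there is no such $m$, continue forever. In either case the ceiling falls by at most $8/\eta$, so the values at the iterates lie in $[-8/\eta-n-9,\,0]$.

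*Interpolation.* The first coordinate increases at each accepted step. Assign each local formula to the slab in which $[x]_1$ lies between the first coordinates of its first and last iterates. For a site this slab is a hyperplane. By steps 3 and 4, consecutive slabs are separated by gaps of width exactly $1$. After a further unit gap, use the formula $0$ before the first slab, and after the last slab if there is one.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. On a gap $a\le[x]_1\le a+1$ between formulas $\varphi_-$ and $\varphi_+$, put
$$f=\varphi_-+\chi([x]_1-a)(\varphi_+-\varphi_-).$$
On its slab and the adjacent gaps, each formula has values in $[-8/\eta-2n-9,\,n]$, gradient norm at most $\sqrt n$ and Hessian norm at most $1$. Hence $f$ is smooth, $\sup f-\inf f\le D$, and $\|\nabla^2f\|\le L$ for some $L$ depending only on $n$ and $D$.

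It remains to check the rejected trial points of step 1. The execution of step 2 that follows it ends with a step of length at least $R$. So trial steps of length at most $R$ stay on the slab of the ramp. A longer trial step has $p_k>R^2/2\ge D/\eta$, and is rejected for $f$ as well. The prescribed run is therefore a run on $f$, and $\|g_k\|\ge\varepsilon$ along it.

*Counting.* If the construction is infinite, any large $K$ will do. Otherwise apply Lemma 4.1 with $\psi(t)=1/t$ and $T=J\varepsilon^{-2}$. It gives
$$\sum_{k\le K}\mu_k^{-2}\ge\tfrac12J\varepsilon^{-2}(\varepsilon^{-2}-2),$$
which is the required bound. □

## 5 Conclusions

For objectives that are bounded below with uniformly continuous gradient, the convergence theorem of [3] holds under $\sum M_k^{-2}=\infty$, without second derivatives or bounded iterates. When the radius may expand, this growth condition is exact. It is stronger than the condition of the monotone theory (see also [6, Section 8.4]) because a reset can empty the filter while barely lowering the ceiling. For Lipschitz gradients, bounded nonconvex models and $n\ge3$, the exact condition changes at the weight $\lambda=1-\eta_2$.

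As in [3], the conclusion concerns the lower limit of $\|g_k\|$. Our examples choose the matrices freely within the growth bound, and those for Cases II and III use inexact steps and the contraction in (4.1). Whether a standard indefinite update such as SR1 can produce the same failure remains open.
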